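# Method Comparison with Long-Memory AI Judges: Exact Inference and an Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language-model judge that rates a batch of items in sequence is influenced by its own earlier ratings. We ask how much memory it can have before its assessment of the items can no longer be recovered. We allow the effect of the last $K$ ratings to be an arbitrary function, redrawn in every batch. For leaderboard ranking there is no limit: shuffling and averaging binary ratings preserves the true order at every depth, with no separation condition. For group comparison, unlimited memory hides every operator monotone transformation of the odds. At finite depth, the shuffle embeds an exact Bradley–Terry experiment in the ratings, which gives a confidence interval valid at every sample size. Matching upper and lower bounds show that the attainable precision is governed by the number of repeated length-$K$ rating patterns. For $V$ items whose ratings have entropy rate $H$, the critical depth is $(\log V)/H$. Protection against memory costs at most a constant factor below this depth, and a power of $V$ above it.

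## 1 Introduction

Suppose an AI judge reads thirty proposals in one context and accepts or rejects each in turn. By the last proposal it has twenty-nine of its own decisions in view. Experiments show that earlier messages and neighboring items affect such verdicts (Temkit, 2026; Xie and Alanwar, 2026). An evaluator must therefore separate the quality of an item from the history in which it was rated.

Li and Ding (2026) formulate this problem with a Markov generalized linear mixed model (GLMM). For one lag of memory, they prove that averaging over shuffled batches selects the best item if its lead is large enough. They also show that averaging can misjudge which of two groups is better, and recommend fitting the GLMM. Two of their three fitted judges use three lags, and they study the effect of unmodeled lags by simulation. Other recent work compares designs for the presentation order (Fitas, 2026; Yuan and Yuan, 2026).

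There is little reason for a language model's memory to be short, additive, or identical across batches. This raises a question that, to our knowledge, has not been asked: *how much memory can an evaluator afford to allow for?*

The closest methods come from item response theory and panel data. Conditioning removes a single nuisance intercept from a logit model (Rasch, 1960), and disjoint pairs of Rasch responses form Bradley–Terry comparisons (Yang and Ma, 2024). With lagged responses, one can match covariates across periods (Honoré and Kyriazidou, 2000), construct moment conditions (Honoré and Weidner, 2020), or reorder outcomes so that logit denominators are preserved (Dano, Honoré and Weidner, 2026). These constructions use lag coefficients shared by all units. Browning and Carro (2014) study identification with heterogeneous transition probabilities. Here every batch has its own transition table, and the random order of the items is what allows us to eliminate it.

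The answer depends on the task. *Leaderboard ranking* survives any amount of memory. Under unlimited memory, *group comparison* survives only if one group stochastically dominates the other, and in that case the naive average already has the right sign. At finite depth, the shortest valid interval from $N$ batches has length of order $(N\bar R_K)^{-1/2}$. Here $\bar R_K$ is the expected number of slots whose preceding $K$ ratings repeat an earlier pattern in the batch. The entropy threshold follows from this rate.

Section 2 sets up the model. Sections 3 and 4 treat the two tasks, Section 5 gives the lower bound and the threshold, and Section 6 discusses their use. All proofs are in the Supplementary Material.

## 2 A Statistical Model of AI Judges with Deep Memory

A pool consists of $V$ items with qualities $\theta_1,\dots,\theta_V$. Each of $N$ batches presents all items in an independent, uniformly random order $\pi$. The rating in slot $j$ is $Y_j\in\{0,1\}$. The *context* of that slot is the word
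$$s_j=(Y_{j-K},\dots,Y_{j-1}),$$
shortened to $(Y_1,\dots,Y_{j-1})$ when $j\le K$.

A *table* $h$ assigns a real shift to every context. Given the table, the order and the earlier ratings,
$$Y_j\sim\mathrm{Bernoulli}\big(\sigma(\theta_{\pi(j)}+h(s_j))\big),\qquad \sigma(x)=(1+e^{-x})^{-1}.\tag{1}$$
A *judge of depth $K$* is a probability distribution on tables. Each batch draws its table from this distribution, independently of the other batches and of the orders.

The GLMM of Li and Ding is the special case
$$h(s_j)=\sum_{k=1}^K\beta_kY_{j-k}+\gamma\mathbf 1_{\{j=1\}}+u,$$
with a Gaussian batch effect $u$ and $Y_j=0$ for $j\le0$. Model (1) adds all interactions between lags and lets every coefficient vary across batches. The classes increase with $K$, and depth $V-1$ means unlimited memory.

Let $m_s$ be the number of slots in a batch that have context $s$. The expected number of *repeated contexts* is
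$$\bar R_K=\mathbb E\sum_s(m_s-1)_+ .$$
A batch has at most $K+2^K$ distinct contexts, so every judge satisfies
$$\bar R_K\ge V-K-2^K.\tag{2}$$

## 3 Task 1: Leaderboard Ranking

Let $\hat p_v$ be the acceptance rate of item $v$ over the $N$ batches, and put $F_v=\mathbb E\hat p_v$. The naive rule selects $\hat v=\arg\max_v\hat p_v$.

**Theorem 1 (Order preservation).** *For a judge of any depth and any items with $\theta_a>\theta_b$,*
$$F_a-F_b\ge\tfrac12 g_{ab},\qquad g_{ab}:=\mathbb E\min_s\big\{\sigma(\theta_a+h(s))-\sigma(\theta_b+h(s))\big\}>0 .$$
*If item 1 is the unique best item, then $\Pr(\hat v\ne1)\le\sum_{b\ne1}\exp(-Ng_{1b}^2/8)$.*

The first bound uses only that each batch order is marginally uniform. It therefore removes the separation condition from Proposition 1 of Li and Ding, under both their shuffle and their Williams design. Dividing by $\theta_a-\theta_b$ and applying Fatou's lemma shows that the hypothesis $g_{\rm self}>g_{\rm cross}$ in their Theorem 1 always holds.

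**Remark 1 (Binary ratings are essential).** Consider the three-level score $\mathbf 1\{X>0\}+\mathbf 1\{X>T\}$, where $X$ is quality plus shift plus logistic noise. Let the shift be $0$ in the first slot and $T(3Y_{j-1}-1)$ afterwards. As $T\to\infty$, with probability tending to one, $Y_1$ is binary and every later score equals $2Y_1$. The mean score of item $v$ then tends to
$$\frac1V\Big\{2\sum_w\sigma(\theta_w)-\sigma(\theta_v)\Big\}.$$
For large $T$, this first-order judge reverses the entire leaderboard.

## 4 Task 2: Group-Level Inference

Split the pool into groups $A$ and $B$ of sizes $V_A$ and $V_B$. The target is the difference in mean quality, $\delta=\bar\theta_A-\bar\theta_B$. The naive contrast replaces each $\theta_v$ by $\hat p_v$.

### 4.1 What unlimited memory leaves identified

Call a pool $\theta'$ *compatible* with the truth if some judge of depth $V-1$, applied to $\theta'$, produces the same joint law of orders and ratings. Recall that a function is *operator monotone* if it preserves the positive semidefinite order on positive definite matrices of every size.

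**Theorem 2 (Identification under unlimited memory).** *Fix any pool and any judge.*

*(i) A pool $\theta'$ is compatible whenever*
$$e^{\theta_v}=\omega(e^{\theta'_v})\quad\text{for all }v\tag{3}$$
*for some operator monotone bijection $\omega$ of $(0,\infty)$. If the true shift in the first slot is nonrandom, every compatible pool has this form.*

*(ii) If the quality distributions of the two groups are stochastically ordered, the contrast of every compatible pool has the sign of $\delta$, and so does the limit of the naive contrast. Otherwise, compatible pools have arbitrarily large contrasts of both signs.*

The case $\omega(z)=z^r$, $0<r<1$, corresponds to the bridge distribution of Wang and Louis (2003). Part (ii) shows that any improvement on the sign of the naive contrast must rest on a restriction of the judge's memory.

### 4.2 Exact inference at finite depth

A bound on the depth is a sufficient restriction. Within each batch and each context, *match* the first accepted slot with the first rejected slot, the second with the second, and so on. Let $W_{ab}$ count the matches, over all batches, in which item $a$ is accepted and item $b$ is rejected. Put $N_{ab}=W_{ab}+W_{ba}$.

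For $\lambda>0$, define
$$\phi_\lambda(x,y)=\log\frac{\Gamma(x+1)\,\Gamma(y+1)}{\Gamma(x+1-\lambda)\,\Gamma(y+1+\lambda)}\quad\text{if }x\ge\lambda,$$
and $\phi_\lambda(x,y)=-\infty$ otherwise. In the following, minima and sums run over $a\in A$ and $b\in B$. Set $\lambda^2=\min N_{ab}/(V_AV_B)$ and
$$L=\frac{\sum\phi_\lambda(W_{ab},W_{ba})-\log(2/\alpha)}{\lambda V_AV_B},\qquad
U=\frac{\log(2/\alpha)-\sum\phi_\lambda(W_{ba},W_{ab})}{\lambda V_AV_B}.\tag{4}$$
If $\lambda=0$, take $[L,U]=\mathbb R$.

We call an interval *honest at depth $K$* if it covers $\delta$ with probability at least $1-\alpha$ for every pool and every judge of depth $K$. The next assumption is used only to bound lengths.

**Assumption 1.** All qualities and all shifts lie in $[-M,M]$, and each group contains at least $V/4$ items.

**Theorem 3 (An embedded Bradley–Terry experiment).** *For every pool, every judge of depth $K$, and every $N$:*

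*(i) Given $(N_{ab})$, the counts $W_{ab}$, $a<b$, are independent, with*
$$W_{ab}\sim\mathrm{Binomial}\big(N_{ab},\sigma(\theta_a-\theta_b)\big).$$

*(ii) The interval (4) is honest at depth $K$.*

*(iii) Under Assumption 1, if $N\bar R_K\ge CV^2\log V$, then*
$$U-L\le C\,(N\bar R_K)^{-1/2}$$
*with probability at least $1-\exp(-cN\bar R_K/V^2)$. The constants $c,C>0$ depend only on $M$ and $\alpha$.*

No shift is estimated, although each batch may have more unknown shifts than ratings. If $K\le V-2$, every pair of items is matched with positive probability, so all quality differences are identified. The remaining issue is precision.

## 5 The Price of Robustness to Deep Memory

Suppose the judge really has a small depth $K_0\ge1$, as the fitted judges of Li and Ding do, but the evaluator wants protection up to depth $K$. Theorem 3 discards every context that occurs only once. We show that no method can use those ratings to improve the rate.

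Measure the difference between the groups by
$$\Delta=\max_{M+1\le x\le M+2}\Big|\frac1{V_A}\sum_{v\in A}\sigma(\theta_v-x)-\frac1{V_B}\sum_{v\in B}\sigma(\theta_v-x)\Big| .$$
The expression inside is a rational function of $e^x$, with a pole for each quality at which the group shares differ. Hence $\Delta>0$ unless the two quality distributions coincide. In particular, $\Delta>0$ when the groups have equal means and unequal spreads.

**Theorem 4 (Repeated contexts are necessary).** *Let the true judge have depth $K_0$, let Assumption 1 hold, and let $\alpha<1/3$. Suppose $K_0\le K\le\sqrt V$ and $V\ge C$. For every $N$, every interval that is honest at depth $K$ has length at least*
$$c\,\Delta\min\big\{\Delta,\,(N\bar R_K)^{-1/2}\big\}$$
*with probability at least $1-3\alpha$. The constants depend only on $M$, $K_0$ and $\alpha$.*

This bound holds at each such judge and pool, and not only in the worst case. When $\Delta$ is bounded away from zero and $N$ is large, it matches Theorem 3 up to a factor free of $N$, $V$ and $K$.

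To evaluate the rate, suppose the true judge is a fixed table $h$ of depth $K_0$. Consider the binary Markov chain of order $K_0$ that accepts in context $s$ with probability $V^{-1}\sum_v\sigma(\theta_v+h(s))$. Let $H$ be its entropy rate, in nats.

**Theorem 5 (The entropy threshold).** *In the setting of Theorem 4, let the true judge be a fixed table and let $\Delta\ge\Delta_0>0$. Fix $\xi\in(0,1)$. There are constants $c,C>0$ and $\zeta\in(0,1/2)$, depending only on $M,K_0,\alpha,\Delta_0,\xi$, such that the following hold for $V\ge C$.*

*(i) If $KH\le(1-\xi)\log V$, then $\bar R_K\ge cV$. For $N\ge CV\log V$, the interval (4) has length at most $C(NV)^{-1/2}$ with probability at least $1-e^{-cN/V}$.*

*(ii) If $KH\ge(1+\xi)\log V$, then $\bar R_K\le CV^{1-\zeta}$. Every interval honest at depth $K$ has length at least $cV^{\zeta/2}(NV)^{-1/2}$ with probability at least $1-3\alpha$.*

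*(iii) If $KH\ge(1+\xi)\log(NV)$, the length bound in (ii) holds even when coverage is required only for judges that use one fixed table in all batches.*

The location of the threshold reflects the classical fact that a typical word of length $K$ recurs after about $e^{KH}$ steps (Ornstein and Weiss, 1993). Part (iii) shows that assuming a stable judge raises the threshold to at most $\log(NV)/H$.

**Remark 2 (The worst case).** Take $h\equiv0$ and a pool symmetric about zero. Then $\bar R_K$ is of order $\min\{V,V^22^{-K}\}$, as shown in Supplement C.3. Together with (2), this places the worst-case threshold at $\log_2V+O(1)$.

## 6 Discussion and Practical Guidelines

For ranking from binary ratings, the shuffled average needs no correction for memory. Remark 1 shows that this conclusion does not extend to graded scores.

For group comparison, an evaluator can match ratings within contexts and analyze the matches as Bradley–Terry data. With $V=30$ and $K=3$, as in Li and Ding's study, at least 19 slots in every batch repeat a context. The batches must be shuffled independently. In a Williams square, one row determines the others, and the argument for Theorem 3(i) no longer applies.

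The results have several limits. As in the original GLMM, earlier items act only through their ratings. The length bounds are sharp only up to constants, and they require bounded logits, so a Gaussian batch effect must be truncated. Theorems 1, 2 and 3(i)–(ii) need no such bound. The interval (4) is infinite until every cross-group pair has been matched with both outcomes, so at small budgets an ordinary Bradley–Terry fit to the matches is the practical alternative. We have not tested either method on commercial judges.

# Supplementary Material

**Summary.** Section A proves order preservation. Section B proves the identification result and the properties of the interval. Section C estimates the number of repeated contexts and proves the lower bounds. Constants $c,C$ may change from line to line, with the dependence stated in each theorem. We write $x\asymp y$ for $cx\le y\le Cx$. Under Assumption 1, every conditional rating probability is at least $\eta:=\sigma(-2M)$.

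## A Proofs for Section 3 (order preservation)

**Proof of Theorem 1.** Condition on $h$, on the two slots $i<j$ occupied by $\{a,b\}$, and on the positions of all other items. Two equally likely orders remain. Let $Y$ be the ratings when $a$ is in slot $i$, and $Y'$ the ratings when $a$ is in slot $j$. Then
$$F_a-F_b=\tfrac12\,\mathbb E\big[(Y_i-Y_i')+(Y_j'-Y_j)\big].$$

Generate both sequences from the same independent uniform variables, accepting when the uniform falls below the probability in (1). The sequences agree before slot $i$, so $Y_i\ge Y_i'$. Let $x$ and $x'$ be their shifts at slot $j$. Given the uniforms before slot $j$, the bracket has mean
$$Y_i-Y_i'+\sigma(\theta_a+x')-\sigma(\theta_b+x).$$

If $Y_i=Y'_i$, the sequences agree before slot $j$, so $x=x'$. Otherwise $Y_i-Y_i'=1$, and the mean is at least $\sigma(\theta_a+x')$. In both cases it is at least $\sigma(\theta_a+x')-\sigma(\theta_b+x')$. This proves the first bound. There are finitely many contexts, so $g_{ab}>0$.

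The difference $\hat p_1-\hat p_b$ is an average of $N$ independent variables in $[-1,1]$, with mean at least $g_{1b}/2$. Hoeffding's inequality and a union bound finish the proof. ∎

## B Proofs for Section 4 (identification and exact inference)

### B.1 Proof of Theorem 2

Loewner's theorem states that $f:(0,\infty)\to(0,\infty)$ is operator monotone if and only if
$$f(z)=a_0+a_1z+\int_{(0,\infty)}\frac{z}{z+r}\,\nu(dr),$$
where $a_0,a_1\ge0$ and $\nu$ is a positive measure with $\int(1+r)^{-1}\nu(dr)<\infty$ (Schilling, Song and Vondraček, 2012, Chapters 6 and 12).

Such an $f$ is a bijection onto $(0,1)$ exactly when $a_0=a_1=0$ and $\nu$ is a probability measure. The map $x\mapsto x/(1+x)$ and its inverse are operator monotone on their domains. Hence $\omega$ is an operator monotone bijection of $(0,\infty)$ if and only if
$$\frac{\omega(z)}{1+\omega(z)}=\mathbb E\,\sigma(\log z+Z)\quad\text{for all }z>0\tag{5}$$
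for some real random variable $Z$.

*Part (i).* Assume (3). Applying (5) to $e^x\omega$ gives, for every real $x$, a variable $Z_x$ such that
$$\mathbb E\,\sigma(\theta'_v+Z_x)=\sigma(\theta_v+x)\quad\text{for all }v.$$
Its law is weakly continuous in $x$, by the continuity theorem for Stieltjes transforms.

Draw $h$ from the true judge and regard it as a table of depth $V-1$. Independently for each context $s$, draw $h'(s)$ from the law of $Z_{h(s)}$. At depth $V-1$ no context occurs twice. Given $h$, the order and the past ratings, the next shift therefore still has its prior law. Every conditional acceptance probability equals the true one, so $\theta'$ is compatible.

Conversely, let the true first shift be the constant $x$, and let $\theta'$ be compatible. Comparing first slots gives $\sigma(\theta_v+x)=\mathbb E\sigma(\theta_v'+Z)$, where $Z$ is the other judge's first shift. If $\omega$ is defined from $Z$ by (5), then $e^{-x}\omega$ satisfies (3).

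*Part (ii).* By Theorem 1, and by symmetry for ties, the $F_v$ are ordered exactly as the $\theta_v$ are. The same holds for any compatible pool, so every compatible pool has this order too. Weak and strict stochastic ordering of the groups depend only on this order. This proves the first claim.

Now suppose the groups are not stochastically ordered. Let $t_1<\dots<t_d$ be the distinct qualities. The vector $p=(\sigma(t_i))_i$ is interior to the simplex $\{0\le p_1\le\dots\le p_d\le1\}$, whose vertices are the nondecreasing zero–one vectors.

Take new levels $t'_1<\dots<t_d'$ with all gaps at least $G$. Each vertex is within $e^{-G/2}$, coordinatewise, of $(\sigma(t_i'+x))_i$ for some $x$. Once $G$ is large enough in terms of $p$, the convex hull of these approximate vertices contains $p$. Thus $\sigma(t_i)=\mathbb E\sigma(t_i'+Z)$ for a finitely supported $Z$. By (5) and part (i), the new pool is compatible.

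There is a gap above which $A$ has a larger share than $B$, and another above which $B$ has the larger share. Widening either gap, with the others fixed, sends the contrast to $+\infty$ or $-\infty$ respectively. ∎

### B.2 An exponential inequality for the log odds

**Lemma 1.** *If $X\sim\mathrm{Binomial}(n,\sigma(\psi))$ and $\lambda>0$, then*
$$\mathbb E\exp\{\phi_\lambda(X,n-X)-\lambda\psi\}\le1.$$

*Proof.* Write $p=\sigma(\psi)$. The expectation equals
$$\sum_r\frac{n!}{\Gamma(r+1)\Gamma(n-r+1)}\,p^r(1-p)^{n-r},$$
where $r=x-\lambda$ and $x$ runs over the integers in $[\lambda,n]$. If $\lambda$ is an integer, this is a partial sum of binomial probabilities.

Otherwise $0<r<n$. Integration by parts shows that the summand equals
$$I_p(r,n-r+1)-I_p(r+1,n-r),$$
where $I_p\in[0,1]$ is the regularized incomplete beta function. This is the identity behind the continuous binomial distribution of Ilienko (2013). The sum telescopes and is at most one. ∎

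### B.3 Proof of Theorem 3

*Part (i).* Given its table, a batch has order $\pi$ and rating sequence $y$ with probability
$$\frac1{V!}\prod_{j=1}^V\frac{\exp\{y_j(\theta_{\pi(j)}+h(s_j))\}}{1+\exp\{\theta_{\pi(j)}+h(s_j)\}}.\tag{6}$$
The contexts and the matched slots are functions of $y$ alone. Condition on $y$, on the items in unmatched slots, and on the unordered pair of items in each match. What remains random is which item of each pair occupies the accepted slot.

The product (6) factorizes over these choices. The two slots of a match have the same shift, so exchanging its items $a,b$ leaves the product of the denominators unchanged. Hence $a$ is the accepted item with probability $e^{\theta_a}/(e^{\theta_a}+e^{\theta_b})$, independently over matches and batches. The resulting law of $(W_{ab})$ depends on the conditioning only through $(N_{ab})$, which proves (i).

*Part (ii).* Condition on $(N_{ab})$, which fixes $\lambda$, and suppose $\lambda>0$. Since $\sum_{a\in A,b\in B}(\theta_a-\theta_b)=V_AV_B\delta$, part (i) and Lemma 1 give
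$$\mathbb E\exp\Big\{\sum\phi_\lambda(W_{ab},W_{ba})-\lambda V_AV_B\delta\Big\}\le1 .$$
Markov's inequality gives $\Pr(L>\delta)\le\alpha/2$. Exchanging the groups gives $\Pr(U<\delta)\le\alpha/2$.

*Part (iii).* Let $D$ be the number of matches in one batch. A context with $n_0$ rejections and $n_1$ acceptances contributes $\min(n_0,n_1)$ matches. Thus $\mathbb ED\le\bar R_K$.

At each repeat of a context, the rating differs from the rating at the previous visit with conditional probability at least $\eta$. A context has at most $2\min(n_0,n_1)$ such changes. Thus $\mathbb ED\ge\eta\bar R_K/2$.

Let $q_{ab}$ be the probability that a given batch contributes to $W_{ab}$. Any ordered pair can be sent to any other by relabeling at most four items. With $y$ fixed, this changes (6) by a factor of at most $\eta^{-4}$. All the $q_{ab}$ are therefore comparable. They sum to $\mathbb ED$, so $q_{ab}\asymp\bar R_K/V^2$.

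Put $n_*=N\bar R_K/V^2\ge C\log V$. Since $W_{ab}\sim\mathrm{Binomial}(N,q_{ab})$, Chernoff's inequality and a union bound show that all $W_{ab}\asymp n_*$, with probability at least $1-e^{-cn_*}$. On this event $\lambda\asymp\sqrt{n_*}/V$, and every $W_{ab}$ is at least $2\lambda$.

We have $(\log\Gamma)''(1+z)\le1/z$ for $z>0$. Bounding two second differences of $\log\Gamma$ gives, for $x,y\ge2\lambda$,
$$-\phi_\lambda(x,y)-\phi_\lambda(y,x)\le2\lambda^2(1/x+1/y).$$
Consequently
$$U-L\le\frac{C\lambda}{n_*}+\frac{2\log(2/\alpha)}{\lambda V_AV_B}\le\frac{C}{V\sqrt{n_*}}=\frac{C}{\sqrt{N\bar R_K}}.\qquad∎$$

## C Proofs for Section 5 (the price of deep memory)

### C.1 Counting repeated contexts

In this subsection the true judge is a fixed table $h$ of depth $K_0$, and the conditions of Theorem 4 hold. Let $P$ be the law of a batch's rating sequence. Let $\bar P$ be its law when the items are instead drawn from the pool with replacement. After the first $K_0$ slots, $\bar P$ evolves as the Markov chain that defines $H$.

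We need a pointwise comparison of these laws. Han and Niles-Weed (2024) prove related divergence bounds for permutation mixtures without serial dependence.

**Lemma 2.** *$P(y)\le C\bar P(y)$ for every $y\in\{0,1\}^V$.*

*Proof.* The *type* of a slot is its depth-$K_0$ context together with its rating. Let $n_1,\dots,n_d\ge1$ be the counts of the types occurring in $y$, so $d\le2^{K_0+2}$. Let $a_{vk}\in[\eta,1]$ be the probability that item $v$ receives the rating of type $k$ in the context of type $k$. Let $\bar a_k$ be its average over $v$. Then
$$\bar P(y)=\prod_k\bar a_k^{n_k},\qquad P(y)=\frac{\prod_kn_k!}{V!}\sum_f\prod_va_{v,f(v)},$$
where $f$ runs over assignments of types to items with counts $n=(n_k)$.

Put $x_k=n_k/V$ and $Z_v=\sum_kx_ka_{vk}/\bar a_k$. The $Z_v$ have average one, so $\prod_vZ_v\le1$. Let each item $v$ independently choose type $k$ with probability $x_ka_{vk}/(\bar a_kZ_v)$, and let $S$ be the resulting vector of counts. Rearranging the last display gives
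$$\frac{P(y)}{\bar P(y)}=\frac{\Pr(S=n)\prod_vZ_v}{\mathrm{Mult}_{V,x}(n)}\le\frac{\Pr(S=n)}{\mathrm{Mult}_{V,x}(n)},$$
where $\mathrm{Mult}_{J,x}$ is the multinomial mass function with $J$ trials.

Each choice probability is at least $\eta^2x_k$. We may therefore let a random set of $J\sim\mathrm{Binomial}(V,\eta^2)$ items choose from $x$, and the others from residual distributions. Conditioning on that set and on the other choices gives $\Pr(S=n)\le\mathbb E\max\mathrm{Mult}_{J,x}$.

Write a multinomial vector as independent Poisson variables conditioned on their sum. A Poisson mass with mean $t$ is at most $t^{-1/2}$. For an integer $t\ge1$, its mass at $t$ is at least $(e\sqrt t)^{-1}$. Hence, for $J\ge1$,
$$\max\mathrm{Mult}_{J,x}\le e\sqrt J\prod_k(Jx_k)^{-1/2},\qquad \mathrm{Mult}_{V,x}(n)\ge\sqrt V\prod_k(e\sqrt{n_k})^{-1}.$$
The ratio is at most $e^{d+1}(V/J)^{d/2}$, which is bounded when $J\ge\eta^2V/2$. The opposite event has probability at most $e^{-cV}$, while $\mathrm{Mult}_{V,x}(n)\ge(e\sqrt V)^{-d}$. Its contribution is bounded as well. ∎

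Under $\bar P$, the length-$K$ contexts $(s_j)_{j>K}$ form a homogeneous Markov chain. Denote its kernel by $Q$ and its stationary law by $\mu$, and put
$$\rho_s=\sum_{d=1}^VQ^d(s,s).$$
Whatever precedes a word, its first $K_0$ letters have conditional probability in $[\eta^{K_0},1]$. The conditional probability of its remaining letters depends only on the word. Therefore
$$\bar P(s_j=s)\asymp\mu_s\quad(j>K),\qquad Q^d(s,s)\asymp\mu_s\quad(d\ge K).\tag{7}$$

**Lemma 3.** *For every $s\in\{0,1\}^K$ and every $k\ge1$,*
$$\mathbb E\binom{m_s}{k}\le C_1V\mu_s\rho_s^{k-1},\tag{8}$$
*with $C_1$ independent of $k$. Moreover,*
$$\bar R_K\asymp V\sum_s\mu_s\min(1,\rho_s).\tag{9}$$

*Proof.* Under $\bar P$, sum over the first of the $k$ selected visits and over the $k-1$ gaps between them. The Markov property and (7) give the bound in (8), and Lemma 2 transfers it to $P$.

We next bound $\mathbb E\binom{m_s}2$ from below. The event $\{s_i=s_j=s\}$, if nonempty, prescribes the ratings on one or two intervals of total length at most $2K$. Outside the first $K_0$ slots of each interval, it also prescribes the type $k_l$ of each slot $l$. Let $\Pi=\prod_la_{\pi(l),k_l}$ over those slots. Given the items, the event has probability between $\eta^{2K_0}\Pi$ and $\Pi$.

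With replacement, $\Pi$ has mean $\prod_l\bar a_{k_l}$. Without replacement, each successive factor has conditional mean at least $\bar a_{k_l}\{1-2K/(\eta V)\}$. Since $K\le\sqrt V$ and $V\ge C$, it follows that
$$P(s_i=s_j=s)\ge c\,\bar P(s_i=s_j=s).$$
Sum over $K<i\le V/2$ and $1\le j-i\le V/2$. By (7), $\sum_{d\le V/2}Q^d(s,s)\ge c\rho_s$. Thus $\mathbb E\binom{m_s}2\ge cV\mu_s\rho_s$.

For an integer $m\ge0$, we have $m^2(m-1)=6\binom m3+4\binom m2$. Cauchy–Schwarz and (8) give
$$\mathbb E(m_s-1)_+\ge\frac{\{\mathbb E[m_s(m_s-1)]\}^2}{\mathbb E[m_s^2(m_s-1)]}\ge cV\mu_s\frac{\rho_s}{1+\rho_s}.$$
In the other direction, $(m-1)_+\le\min\{m,\binom m2\}$, so (8) gives $\mathbb E(m_s-1)_+\le C_1V\mu_s\min(1,\rho_s)$. Shorter contexts never repeat within a batch. Summing over $s$ proves (9). ∎

### C.2 Proof of Theorem 4

We construct a nearby pool and judge that agree exactly with the truth on the first visit to any context that is unlikely to recur.

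*Step 1 (the other pool).* Let $x_0$ attain the maximum defining $\Delta$, and put $b=e^{x_0}$. For small $\varepsilon>0$, define $\theta'$ by (3) with
$$\omega(z)=z\Big(1+\frac{\varepsilon b}{z+b}\Big).$$
Then $0\le\theta_v-\theta'_v\le\varepsilon$, and
$$\theta_v'=\theta_v-\varepsilon+\varepsilon\sigma(\theta_v-x_0)+O(\varepsilon^2).$$
The new contrast $\delta'$ therefore satisfies
$$|\delta'-\delta|\ge\varepsilon\Delta-C\varepsilon^2.\tag{10}$$

*Step 2 (a two-point shift).* Fix a true shift $x\in[-M,M]$ and put $r=e^{-x}$, so that $r\le b/e$. Let $r_1<r_2$ be the roots of $t^2-(r+b+\varepsilon b)t+rb$. This polynomial is positive at $0$ and negative at $r$ and $b$, so $0<r_1<r<b<r_2$.

Evaluating it at $r$ gives $(r-r_1)(r_2-r)=\varepsilon br$. Hence $r_1=r-O(\varepsilon)$, and the sum of the roots gives $r_2=b+O(\varepsilon)$. Set $w=(r-r_1)/(r_2-r_1)\in(0,C\varepsilon]$. Partial fractions give
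$$\frac{\omega(z)}{\omega(z)+r}=\frac{z(z+b+\varepsilon b)}{(z+r_1)(z+r_2)}=(1-w)\frac z{z+r_1}+w\frac z{z+r_2}.$$
Let $Z_x$ equal $-\log r_1$ with probability $1-w$, and $-\log r_2$ otherwise. Then
$$\mathbb E\,\sigma(\theta'_v+Z_x)=\sigma(\theta_v+x)\quad\text{for every }v.\tag{11}$$
For small $\varepsilon$, all the new logits lie in $[-2M-4,2M+4]$. Put $\kappa=1/\sigma(-2M-4)$.

*Step 3 (the other judge).* Draw $h$ from the true judge, and define $\mu_s$ and $\rho_s$ from it. Call a length-$K$ context *heavy* if $\rho_s>1/(2\kappa^2)$. Call all other contexts, including the shorter ones, *light*. Set $h'(s)=h(s)$ for heavy contexts. For light contexts, draw $h'(s)$ independently from the law of $Z_{h(s)}$. This defines a judge of depth $K$.

*Step 4 (the divergence).* Condition on $h$ and the order. Let $p_j$ and $p_j'$ be the acceptance probabilities in slot $j$, given the earlier ratings, under the truth and the alternative. By (6), the likelihood factorizes over contexts. The posterior law of $h'(s)$ therefore depends only on the earlier visits to $s$. There are three cases.

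- In a heavy context, $|p_j-p'_j|\le\varepsilon$.
- On the first visit to a light context, $p_j=p'_j$ by (11).
- On its $k$th visit, $k\ge2$, the posterior probability of the rare shift is at most $C\varepsilon\kappa^{k-1}$, because each earlier visit multiplies its odds by at most $\kappa$. The common shift is within $C\varepsilon$ of $h(s)$. Hence $|p_j-p_j'|\le C\varepsilon\kappa^{k-1}$.

The $p'_j$ are bounded away from zero and one, so slot $j$ contributes at most $C(p_j-p'_j)^2$ to the Kullback–Leibler divergence from the truth. By the chain rule, the conditional divergence for one batch is at most
$$C\varepsilon^2\Big\{\sum_{s\text{ heavy}}\mathbb Em_s+\sum_{s\text{ light}}\sum_{k\ge2}\kappa^{2(k-1)}\Pr(m_s\ge k)\Big\},\tag{12}$$
where we have averaged over the order.

Use $\Pr(m_s\ge k)\le\mathbb E\binom{m_s}k$ and (8), and sum the geometric series. This bounds (12) by $C\varepsilon^2V\sum_s\mu_s\min(1,\rho_s)$. Now apply (9) and average over $h$. Discarding $h$ cannot increase the divergence, so the divergence for all $N$ batches is at most $C\varepsilon^2N\bar R_K$.

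*Step 5 (conclusion).* The claim is trivial if $\Delta=0$. Otherwise take $\varepsilon=c\min\{\Delta,(N\bar R_K)^{-1/2}\}$, with $c$ small. By Pinsker's inequality, the two data laws are within $\alpha$ in total variation. Under the truth, an honest interval thus contains both $\delta$ and $\delta'$ with probability at least $1-3\alpha$. By (10), these points are at least $\varepsilon\Delta/2$ apart. ∎

### C.3 Proof of Theorem 5

By (7),
$$\rho_s\asymp V\mu_s+\sum_{1\le d<K}Q^d(s,s).$$
The sum $\sum_s\mu_sQ^d(s,s)$ is the stationary probability that $s_{j+d}=s_j$. This event requires each of $K$ successive ratings to equal an earlier rating, so it has probability at most $(1-\eta)^K$. Put $\Phi(x)=\sum_s\mu_s\min(1,x\mu_s)$. Then (9) gives
$$c\,\Phi(V)\le\bar R_K/V\le C\,\Phi(V)+CK(1-\eta)^K.\tag{13}$$
In Remark 2 the chain is a fair coin. There $\mu_s=2^{-K}$, and $(1-\eta)^K$ may be replaced by $2^{-K}$, which proves the formula in that remark.

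*Part (i).* For $s$ drawn from $\mu$, the nonnegative variable $-\log\mu_s$ has mean at most $KH+K_0\log2$. If $KH\le(1-\xi)\log V$ and $V$ is large, Markov's inequality shows that $\mu_s\ge1/V$ with probability at least $\xi/2$. Hence $\Phi(V)\ge\xi/2$. Apply (13) and Theorem 3(iii).

*Part (ii).* Up to a bounded term, $-\log\mu_s$ is a sum of $K-K_0$ bounded functions of a stationary Markov chain, each with mean $H$. The chain consists of windows of $K_0+1$ ratings. From any state, it reaches a fixed word in $K_0+1$ steps with probability at least $\eta^{K_0+1}$. Under this minorization, the Hoeffding inequality of Glynn and Ormoneit (2002) gives, for each fixed $t>0$,
$$\mu\{s:-\log\mu_s\le K(H-t)\}\le Ce^{-cK},$$
with constants depending only on $t$, $\eta$ and $K_0$.

Since $H\ge-\log(1-\eta)$, it follows that
$$KH\ge(1+\xi)\log x\quad\Longrightarrow\quad\Phi(x)\le x^{-\xi/2}+Ce^{-cK}.\tag{14}$$
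Also $H\le\log2$, so the hypothesis of (ii) forces $K\ge\log_2V$. Equations (13) and (14) give $\bar R_K\le CV^{1-\zeta}$ for some $\zeta\in(0,1/2)$. Apply Theorem 4.

*Part (iii).* Repeat the proof of Theorem 4, but draw $h'$ once and use it in every batch. An interval with coverage for every fixed table also has coverage under this mixture.

Let $\tilde m_s$ count the visits to $s$ over all batches, and put $\tilde\rho_s=\rho_s+C_1NV\mu_s$. Sort the choices of $k$ visits by the number $l$ of batches involved. Independence of the batches and (8) give
$$\mathbb E\binom{\tilde m_s}k\le\sum_{l=1}^k\binom Nl\binom{k-1}{l-1}(C_1V\mu_s)^l\rho_s^{k-l}\le C_1NV\mu_s\,\tilde\rho_s^{\,k-1}.$$

Now call a context heavy if it is shorter than $K$ or if $\tilde\rho_s>1/(2\kappa^2)$. The bound (12), with $\tilde m_s$ in place of $m_s$, applies to the entire data set. The divergence is therefore at most
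$$C\varepsilon^2N\Big\{K+V\sum_s\mu_s\min(1,\tilde\rho_s)\Big\}\le C\varepsilon^2N\big\{K+V\Phi(NV)+VK(1-\eta)^K\big\}.$$
By (14) with $x=NV$, and since $\log_2V\le K\le\sqrt V$, this is at most $C\varepsilon^2NV^{1-\zeta}$. Step 5, with $\varepsilon=c(NV^{1-\zeta})^{-1/2}$, completes the proof. ∎
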